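\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\rr{\mathbb{R}}
\def\cD{\mathcal{D}}
\def\cC{\mathcal{C}}
\def\cV{\mathcal{V}}
\def\eps{\varepsilon}

\title{Cooperative versus decentralized pursuit at equal speeds:\\ the tight factor is $2\sqrt{m-n}$ for $n<m<2n$ pursuers in $\rr^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gain in capture time due to cooperation is studied for $m$ pursuers and one evader in $\rr^n$, $n\ge2$. All players have the same constant speed, the pursuers observe the evader's velocity, and the evader starts inside their convex hull. It is proved that cooperation improves on the classical decentralized strategy by a factor of at most $\min\{2\sqrt{m-n},c_n\}$, where $c_n<\sqrt{2\pi n}$ is explicit. The constant $2\sqrt{m-n}$ is the best possible whenever $n<m<2n$. The constant $\sqrt{2\pi n}$ is asymptotically the best possible as $n$ and $m/n$ tend to infinity. In the plane, the factor $2$ known for three pursuers fails for large teams: the supremum of the gain over all team sizes lies between $\sqrt6$ and $\sqrt3+\pi/3$.
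\end{abstract}

\begin{keywords}
pursuit-evasion games, cooperative control, decentralized strategies, differential games, zonotopes.
\end{keywords}

\section{Introduction}

The pursuit of one evader by a team is a classical subject in differential games \cite{isaacs,petrosyan}. When all players are equally fast, capture can be enforced exactly when the evader starts in the interior of the convex hull of the pursuers \cite{pshenichnyi}. The strategy that achieves this, known as parallel pursuit, needs no communication, because each pursuer reacts only to the evader \cite{pshenichnyi,kopparty}. It is natural to ask how much time is lost by giving up communication.

Casini and Garulli \cite{cg20,cg22} answered this question for three pursuers in the plane. They proved that the decentralized game length $M_\cD$ and the optimal cooperative game length $M_\cC$ satisfy
\begin{equation}\label{eq:old}
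M_\cC\le M_\cD\le 2M_\cC ,
\end{equation}
that both constants are tight, and they left larger teams as a problem for future work. Several strategies for larger teams are available, see, e.g., \cite{bopardikar,zhou,cg25}, and optimal evasion against parallel pursuit has been reduced to linear programming \cite{pashko}. However, we know of no tight comparison with the optimal cooperative time beyond \eqref{eq:old}. Such a comparison needs a cooperative strategy that is nearly optimal against every evader, while the minimum-time game is unsolved in general.

In this paper, \eqref{eq:old} is extended to any number $m>n$ of pursuers in $\rr^n$, $n\ge2$, under the same rules. Let $\rho(n,m)$ be the supremum of $M_\cD/M_\cC$ over the initial conditions, so that the known result reads $\rho(2,3)=2$. The main result is
$$
\rho(n,m)\le\min\{2\sqrt{m-n},\,c_n\},\qquad c_n=2\sqrt\pi\,\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)},
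$$
together with the exact value
$$
\rho(n,m)=2\sqrt{m-n}\qquad\text{for } n<m<2n .
$$
Thus the factor $2$ holds for $n+1$ pursuers in every dimension, and for $n\ge3$ one more pursuer is enough to break it. For large teams, we prove that $\rho(n,m)/\sqrt{2\pi n}\to1$ as $n\to\infty$ and $m/n\to\infty$. In the plane, the limit of $\rho(2,m)$ lies in $[\sqrt6,\sqrt3+\pi/3]$, so \eqref{eq:old} is false for all large $m$. For $m\ge2n$ the exact value of $\rho(n,m)$ is not obtained, but the upper bound is always within a factor $\pi/2$ of it. These constants are not due to a poor choice of the decentralized strategy: parallel pursuit is the fastest among those that capture from every admissible initial condition.

Section~\ref{sec:game} defines the game. Section~\ref{sec:dec} shows the optimality of the decentralized strategy and expresses its game length through zonotopes. Section~\ref{sec:lb} gives a lower bound valid for all pursuit strategies. The comparison and its tightness are the subject of Section~\ref{sec:main}. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

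\section{Pursuit-evasion game}\label{sec:game}

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, the transpose of $v$ is $v'$, and $r_+=\max\{r,0\}$. The unit sphere of $\rr^n$ is $S$, and $\sigma$ is the uniform probability measure on it. The standard formula for the mean of a coordinate on $S$ gives
\begin{equation}\label{eq:cn}
c_n\int_S(u'v)_+\,d\sigma(u)=\|v\|,\qquad v\in\rr^n .
\end{equation}
One has $c_1=2$, $c_2=\pi$, $c_3=4$ and $c_nc_{n+1}=2\pi n$. The sequence $c_n$ is strictly increasing, by strict log-convexity of $\Gamma$. Hence
\begin{equation}\label{eq:cnbounds}
2\pi(n-1)<c_n^2<2\pi n .
\end{equation}

A finite family of vectors $a=(a_1,\dots,a_N)$ defines a zonotope and a length,
$$
Z(a)=\Big\{\sum_j\lambda_ja_j\colon 0\le\lambda_j\le1\Big\},\qquad \ell(a)=\sum_j\|a_j\| .
$$
The support function of $Z(a)$ is $s_a(u)=\max_{x\in Z(a)}u'x=\sum_j(u'a_j)_+$. From \eqref{eq:cn} one gets the classical expression of $\ell$ as a multiple of the mean width \cite{schneider},
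\begin{equation}\label{eq:width}
\ell(a)=c_n\int_S s_a(u)\,d\sigma(u).
\end{equation}

\subsection{Problem formulation}
An evader $E$ and pursuers $P_1,\dots,P_m$ move in $\rr^n$ according to
$$
\dot E(t)=e(t),\qquad \dot P_i(t)=w_i(t),\quad i=1,\dots,m .
$$
Capture occurs when $z_i(t)=P_i(t)-E(t)$ vanishes for some $i$. We take $E(0)=0$ and $m>n$. The case $n=1$ is used only as an auxiliary one. The standing assumptions are those of \cite{cg20}.

\begin{assumption}\label{ass:speed}
The controls are measurable and $\|e(t)\|=\|w_i(t)\|=1$.
\end{assumption}
\begin{assumption}\label{ass:hull}
The point $E(0)$ differs from every $P_i(0)$ and is interior to their convex hull.
\end{assumption}

Different pursuers may occupy the same point. Notice that a player can be at time $T$ at any point within distance $T$ of its start, by overshooting that point and coming back.

A \emph{cooperative} strategy is any nonanticipative map from $e$ to $(w_1,\dots,w_m)$: evader controls that agree on $[0,t]$ produce responses that agree on $[0,t]$. In particular, the pursuers may use the current value $e(t)$. The \emph{game length} of a strategy is the supremum of the capture time over the evader controls. The infimum of the game lengths of all cooperative strategies is $M_\cC$.

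A strategy is \emph{decentralized} if each $w_i$ is a nonanticipative function of $e$ that may depend on $i$ and $P_i(0)$, but not on the other pursuers. It is \emph{winning} if it captures in finite time for every evader control and every initial condition satisfying Assumption~\ref{ass:hull}.

Write $P_i(0)=2h_iu_i$, with $h_i>0$ and $u_i\in S$. The initial Voronoi cell of the evader and its radius are
\begin{equation}\label{eq:cell}
\cV=\{x\colon u_i'x\le h_i,\ i=1,\dots,m\},\qquad R=\max_{x\in\cV}\|x\| .
\end{equation}
Given $h_i>0$ for all $i$, Assumption~\ref{ass:hull} is equivalent to the boundedness of $\cV$. Thus every bounded set of the form \eqref{eq:cell} is the cell of a game with $m$ pursuers.

\section{Decentralized pursuit strategy}\label{sec:dec}

The strategy of \cite{pshenichnyi,kopparty}, called the $\cD$-strategy in \cite{cg20}, is
$$
w_i(t)=e(t)-2\,(u_i'e(t))_+\,u_i .
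$$
Its game length is denoted by $M_\cD$. Up to capture one has
\begin{equation}\label{eq:zi}
z_i(t)=2\Big(h_i-\int_0^t(u_i'e(s))_+\,ds\Big)u_i .
\end{equation}

The first result justifies the use of $M_\cD$ as the decentralized benchmark. Decentralized strategies for three pursuers in the plane are treated in \cite{cg22}, and no novelty is claimed for that case.

\begin{theorem}\label{th:opt}
Let $n\ge2$. For every initial condition and every evader control, a winning decentralized strategy does not capture earlier than the $\cD$-strategy.
\end{theorem}
\begin{proof}
Fix $i$, $P_i(0)$ and $e$. These data determine $z_i$. Let $z_i\ne0$ on $[0,t]$, and suppose that $\widehat u=z_i(t)/\|z_i(t)\|$ differs from $u_i$. The unit vector $v=(u_i-\widehat u)/\|u_i-\widehat u\|$ satisfies $u_i'v>0>\widehat u'v$.

Let $q_1,\dots,q_n$ be the vertices of an $(n-1)$-simplex orthogonal to $u_i$ with barycenter $-u_i$, so small that $q_j'v<0$ for all $j$. Place the other pursuers at the points $Lq_j$, using each point at least once. Assumption~\ref{ass:hull} holds for every $L>0$. For large $L$, one has $z_k'v<0$ on $[0,t]$ for all $k\ne i$. Let the evader play $e$ on $[0,t]$ and $v$ afterwards. At time $t$, all the quantities $z_k'v$, including $z_i'v$, are negative. From then on their derivatives are $w_k'v-1\le0$. Capture never occurs, which is a contradiction.

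Therefore, $z_i$ keeps the direction $u_i$ until it vanishes, and $w_i=e-\lambda u_i$ almost everywhere, for some scalar function $\lambda$. Assumption~\ref{ass:speed} forces $\lambda\in\{0,2u_i'e\}$, so $\lambda\le2(u_i'e)_+$. By \eqref{eq:zi}, no pursuer approaches the evader faster than under the $\cD$-strategy.
\end{proof}

\subsection{Optimal evasion against the $\cD$-strategy}

By \eqref{eq:zi}, only the time spent by the evader in each direction matters. This observation also underlies the linear programming approach of \cite{pashko}. The following geometric form of it will be used.

\begin{theorem}\label{th:zon}
One has
\begin{equation}\label{eq:zon}
M_\cD=\sup\{\ell(a)\colon Z(a)\subseteq\cV\}.
\end{equation}
Moreover, $M_\cD\ge\mu(S)$ for every finite positive measure $\mu$ on $S$ such that
\begin{equation}\label{eq:mu}
\int_S(u_i'v)_+\,d\mu(v)\le h_i,\qquad i=1,\dots,m .
\end{equation}
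\end{theorem}
\begin{proof}
The inclusion $Z(a)\subseteq\cV$ means that $\sum_j(u_i'a_j)_+\le h_i$ for all $i$. If it holds, let the evader perform the displacements $\lambda a_1,\dots,\lambda a_N$ in turn, with $0<\lambda<1$. By \eqref{eq:zi}, it survives for a time $\lambda\ell(a)$. Hence $M_\cD$ is at least the supremum in \eqref{eq:zon}.

Now let $\mu\neq0$ satisfy \eqref{eq:mu}, and define $\Phi(v)=((u_i'v)_+)_{i=1}^m$. The mean of $\Phi$ with respect to $\mu/\mu(S)$ lies in the convex hull of the compact set $\Phi(S)$. Since $\Phi$ is positively homogeneous, there is a finite family $a$ with $\ell(a)=\mu(S)$ and $\sum_j\Phi(a_j)=\int\Phi\,d\mu$. Then $Z(a)\subseteq\cV$, so $\mu(S)$ does not exceed the supremum in \eqref{eq:zon}.

Finally, if the evader survives on $[0,T]$, the image under $e$ of the Lebesgue measure on $[0,T]$ has mass $T$ and satisfies \eqref{eq:mu}. Hence $M_\cD$ does not exceed that supremum either.
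\end{proof}

\section{Lower bound on capture time}\label{sec:lb}

Define
$$
A=\max_{x\in\cV}\ \min_{i}\|x-P_i(0)\| .
$$
This is a form of the classical first absorption time, at which the reachable sets of the pursuers cover that of the evader (see \cite{krasovskii}, and \cite{ivanov} for time-optimal group pursuit).

\begin{theorem}\label{th:lb}
One has $M_\cC\ge A\ge R$.
\end{theorem}
\begin{proof}
Every $x\in\cV$ satisfies $\|x\|\le\min_i\|x-P_i(0)\|$, which gives $A\ge R$. If $x$ is interior to $\cV$, this inequality is strict. Choose any $T$ strictly between its two sides, and let the evader follow a path which is at $x$ at time $T$. If $P_i$ met the evader at a time $t\le T$, then $\|x-P_i(0)\|\le t+(T-t)=T$, which is false. Thus $M_\cC\ge\min_i\|x-P_i(0)\|$ for all interior points $x$, and by continuity for all $x\in\cV$.
\end{proof}

\section{Cooperative versus decentralized strategies}\label{sec:main}

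\subsection{Upper bounds}

Two estimates of $M_\cD$ in terms of $R$ lead to the main inequality. The first one exploits the number of pursuers.

\begin{lemma}\label{lem:lp}
One has $M_\cD\le2\sqrt{m-n}\,R$.
\end{lemma}
\begin{proof}
Let $Z(a)\subseteq\cV$, with $a_1,\dots,a_N$ nonzero, and set $v_j=a_j/\|a_j\|$. Let $\Pi$ be the polyhedron of the points $(p,t)\in\rr^n\times\rr^N$ such that
\begin{equation}\label{eq:Pi}
u_i'p+\sum_jt_j|u_i'v_j|\le h_i\quad(i=1,\dots,m),\qquad t_j\ge0\quad(j=1,\dots,N).
\end{equation}
Since $r_+=(r+|r|)/2$, it contains the point given by $p=\frac12\sum_ja_j$ and $t_j=\|a_j\|/2$.

If $(p,t)\in\Pi$, all the $2^N$ points $p+\sum_j\pm t_jv_j$ belong to $\cV$. Averaging their squared norms yields
\begin{equation}\label{eq:avg}
\|p\|^2+\sum_jt_j^2\le R^2 .
\end{equation}
In particular $\Pi$ is bounded, and $\sum_jt_j$ attains its maximum at a vertex $(p^*,t^*)$. At a vertex, at least $n+N$ of the $m+N$ inequalities \eqref{eq:Pi} are equalities. Hence at most $m-n$ entries of $t^*$ are positive. By the Cauchy--Schwarz inequality and \eqref{eq:avg},
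$$
\ell(a)\le2\sum_jt_j^*\le2\sqrt{m-n}\,R ,
$$
and Theorem~\ref{th:zon} gives the result.
\end{proof}

The second estimate depends only on the dimension.

\begin{lemma}\label{lem:cn}
One has $M_\cD\le c_nR$.
\end{lemma}
\begin{proof}
If $Z(a)\subseteq\cV$, then $s_a\le R$ on $S$. Apply \eqref{eq:width} and Theorem~\ref{th:zon}.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:speed}--\ref{ass:hull}, for all $m>n\ge2$,
\begin{equation}\label{eq:main}
M_\cC\le M_\cD\le\min\{2\sqrt{m-n},\,c_n\}\,M_\cC .
\end{equation}
\end{theorem}
\begin{proof}
The $\cD$-strategy is a particular cooperative strategy, whence the first inequality. The second follows from Lemmas~\ref{lem:lp}--\ref{lem:cn} and Theorem~\ref{th:lb}.
\end{proof}

\begin{remark}
The first inequality in \eqref{eq:main} is tight for all $m>n\ge2$. Fix $v\in S$ and $\delta>0$. Let $\cV$ be a simplex which has $v$ as a vertex, has $0$ in its interior, and lies within distance $\delta$ of the segment from $0$ to $v$. Duplicate pursuers until there are $m$ of them. Then $M_\cC\ge R\ge1$. On the other hand, $Z(a)\subseteq\cV$ implies $s_a(u)\le(u'v)_++\delta$ on $S$, so $M_\cD\le1+c_n\delta$.
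\end{remark}

\subsection{Tightness for $m<2n$}

Define
$$
\rho(n,m)=\sup\frac{M_\cD}{M_\cC},\qquad \gamma(n,m)=\sup\frac{M_\cD}{R},
$$
where the suprema range over all games with $m$ pursuers in $\rr^n$. Duplicating a pursuer leaves $M_\cD$ and $R$ unchanged, and does not increase $M_\cC$. Hence $\rho$ and $\gamma$ are nondecreasing in $m$. Their limits as $m\to\infty$ are denoted by $\rho(n,\infty)$ and $\gamma(n,\infty)$.

By Theorems~\ref{th:zon} and~\ref{th:lb}, $\gamma$ is a purely geometric quantity and $\rho\le\gamma$. The key fact is that the reverse inequality holds at the price of one more dimension and one more pursuer.

\begin{lemma}\label{lem:lift}
For all $m>n\ge1$, one has $\rho(n+1,m+1)\ge\gamma(n,m)$.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

The idea is to turn the cell into the base of a very flat pyramid. One pursuer starts just below the evader and acts as a floor. The others start just above it and descend as a rigid lid. The lid lags behind the evader horizontally, but by so little that the evader stays under it until the gap is almost closed. The flat triangle of \cite[Theorem~5]{cg20} is the planar prototype of this initial condition, although the pursuit strategy used there is different.

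Since $\gamma\ge\rho$, Lemma~\ref{lem:lift} can be iterated:
\begin{equation}\label{eq:iter}
\rho(n+r,m+r)\ge\gamma(n,m),\qquad r=1,2,\dots
\end{equation}

\begin{theorem}\label{th:exact}
If $n<m<2n$, then $\rho(n,m)=2\sqrt{m-n}$.
\end{theorem}
\begin{proof}
Let $k=m-n$, so that $1\le k\le n-1$. The cube $[-1,1]^k$ is the cell of a game with $2k$ pursuers in $\rr^k$, and its radius is $\sqrt k$. It equals $Z(a)$, where $a$ consists of the $k$ coordinate vectors and their opposites. Hence $M_\cD\ge2k$ and $\gamma(k,2k)\ge2\sqrt k$. By \eqref{eq:iter} with $r=n-k$, one gets $\rho(n,m)\ge2\sqrt k$. The opposite inequality is \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:factor}
For $m\ge2n$, monotonicity gives $2\sqrt{n-1}\le\rho(n,m)\le c_n$. The ratio of these bounds is $\pi/2$ for $n=2$. For $n\ge3$ it is less than $\sqrt{3\pi}/2<\pi/2$, by \eqref{eq:cnbounds}. So the constant in \eqref{eq:main} is always within a factor $\pi/2$ of the best one.
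\end{remark}

\subsection{Large teams}

The next theorem shows that the constant $c_n$ is asymptotically tight, as soon as the number of pursuers grows faster than the dimension.

\begin{theorem}\label{th:asym}
For all $n\ge2$, one has $c_{n-1}\le\rho(n,\infty)\le c_n$. Moreover,
$$
\frac{\rho(n,m)}{\sqrt{2\pi n}}\to1\qquad\text{as } n\to\infty\text{ and } \frac mn\to\infty .
$$
\end{theorem}
\begin{proof}
Consider games in $\rr^d$ with $h_i=1$ for all $i$. By \eqref{eq:cn}, the measure $c_d\sigma$ satisfies \eqref{eq:mu}, so $M_\cD\ge c_d$. If the directions $u_i$ are dense enough in the sphere, $R$ is arbitrarily close to $1$. Together with Lemma~\ref{lem:cn}, this gives $\gamma(d,\infty)=c_d$. The first claim follows from Lemma~\ref{lem:lift} and Theorem~\ref{th:main}.

Now fix $d\ge2$. By \eqref{eq:cnbounds}, there is a game in $\rr^d$, with some number $f$ of pursuers, such that $(M_\cD/R)^2>2\pi(d-1)$. The Cartesian product of $k$ copies of its cell is the cell of a game with $kf$ pursuers in $\rr^{kd}$. The radius is multiplied by $\sqrt k$. A product of zonotopes is a zonotope and the lengths add up, so $M_\cD$ is multiplied by at least $k$. Thus $\gamma(kd,kf)^2\ge2\pi(d-1)k$.

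Let $n>d$, $k=\lfloor(n-1)/d\rfloor$ and $r=n-kd\ge1$. If $m\ge fn$, then $m\ge kf+r$, and \eqref{eq:iter} gives
$$
\rho(n,m)^2\ge2\pi(d-1)\Big\lfloor\frac{n-1}d\Big\rfloor .
$$
The lower limit of $\rho(n,m)^2/(2\pi n)$ is therefore at least $1-1/d$, for every $d$. The upper limit is at most $1$, by \eqref{eq:cnbounds} and \eqref{eq:main}.
\end{proof}

For $n=2$, Theorem~\ref{th:asym} does not decide whether \eqref{eq:old} survives. To settle this, we show that $\rho(n,\infty)$ is itself a geometric quantity.

\begin{lemma}\label{lem:A}
One has $\rho(n,\infty)=\sup M_\cD/A$, the supremum being over all games in $\rr^n$ with any finite number of pursuers.
\end{lemma}
\begin{proof}
The inequality $\le$ follows from Theorem~\ref{th:lb}. For the converse, fix a game and $T>A$. Every $x$ with $\|x\|\le T$ satisfies $\min_i\|x-P_i(0)\|<T$. Indeed, this minimum is at most $A$ if $x\in\cV$, and it is less than $\|x\|$ otherwise. By compactness, for all small $r>0$ the same strict inequality holds on the ball $B=\{x\colon\|x\|\le T+r\}$.

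Choose a finite subset of $B$ which has a point within distance $r/2$ of every point of $B$. For each point of this subset, add a pursuer that starts from some $P_i(0)$ at distance less than $T$ from it, and reaches it at time $T$. These duplicates do not change $M_\cD$.

Suppose that the evader is still free at time $T$. Any $x$ with $\|x-E(T)\|=r$ belongs to $B$, so it is closer to some pursuer than to the evader. The current cell is convex and contains $E(T)$, hence its radius about $E(T)$ is less than $r$. By Lemma~\ref{lem:cn}, switching to the $\cD$-strategy ends the game within a further time $c_nr$. Thus $\rho(n,\infty)\ge M_\cD/(T+c_nr)$. Let $r\to0$, and then $T\to A$.
\end{proof}

\begin{theorem}\label{th:plane}
One has $\sqrt6\le\rho(2,\infty)\le\sqrt3+\pi/3$. In particular, for every sufficiently large $m$ there are planar games with $m$ pursuers in which $M_\cD>2M_\cC$.
\end{theorem}
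\begin{proof}
For the lower bound, place four pursuers at $\pm q$ and $\pm p$, with $q=(0,2)$ and $p=(\sqrt{15},-1)$. The cell is the parallelogram $|x_2|\le1$, $|\sqrt{15}\,x_1-x_2|\le8$. Its vertices are $\pm V_1$ and $\pm V_2$, where
$$
V_1=(9/\sqrt{15},\,1),\qquad V_2=(7/\sqrt{15},\,-1),
$$
and its sides have lengths $16/\sqrt{15}$ and $8/\sqrt{15}$. It equals $Z(a)$, where $a$ consists of the halves of the two side vectors and their opposites. Hence $M_\cD\ge24/\sqrt{15}$.

Let $X=(6/\sqrt{15},0)$. The cell is the union of the triangle with vertices $X,V_1,V_2$, the trapezoid with vertices $-X,X,V_1,-V_2$, and the reflections of these two sets through the origin. One computes
\begin{gather*}
\|X-p\|^2=\|V_1-p\|^2=\|X-q\|^2=\|-X-q\|^2=\|V_1-q\|^2=\frac{32}5,\\
\|V_2-p\|^2=\|-V_2-q\|^2=\frac{64}{15}<\frac{32}5 .
\end{gather*}
By convexity, the triangle lies within distance $\sqrt{32/5}$ of $p$, and the trapezoid lies within the same distance of $q$. So $A^2\le32/5$ and $(M_\cD/A)^2\ge\frac{576}{15}\cdot\frac5{32}=6$. Lemma~\ref{lem:A} gives the lower bound.

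For the upper bound, scale a planar game so that $A=1$, and let $Z(a)\subseteq\cV$. The point $x=\sum_ja_j$ belongs to $\cV$, so $\|P_i(0)-x\|\le1$ for some $i$. Set $\alpha=s_a(u_i)\in[0,h_i]$ and $\beta=s_a(-u_i)\ge0$. Then $u_i'x=\alpha-\beta$, and
$$
1\ge u_i'(P_i(0)-x)=2h_i-\alpha+\beta\ge\alpha+\beta .
$$
Since $R\le1$, the set $Z(a)$ is contained in the part of the unit disc lying in the strip $\{y\colon-\beta\le u_i'y\le\alpha\}$. This part has perimeter $2g(\alpha)+2g(\beta)$, where $g(s)=\sqrt{1-s^2}+\arcsin s$. The perimeter of $Z(a)$ is $2\ell(a)$, and perimeter is monotone under inclusion of convex sets. As $g$ is increasing and concave on $[0,1]$,
$$
\ell(a)\le g(\alpha)+g(\beta)\le2g(1/2)=\sqrt3+\pi/3 .
$$
Theorems~\ref{th:zon} and~\ref{th:lb} complete the proof.
\end{proof}

\section{Examples}\label{sec:ex}

Consider five pursuers in $\rr^3$, starting from
$$
(\pm\eps^2/\sqrt2,\,0,\,\eps),\qquad(0,\,\pm\eps^2/\sqrt2,\,\eps),\qquad(0,\,0,\,-2\eps^2).
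$$
This is the construction of the appendix, applied to a square of radius $1$. Against the $\cD$-strategy, the evader can run back and forth along one horizontal axis and then along the other, which gives $M_\cD\ge2\sqrt2$. By Theorem~\ref{th:opt}, no winning decentralized strategy does better. With cooperation, $M_\cC\to1$ as $\eps\to0$. The capture time is thus reduced by almost $65\%$, and Theorem~\ref{th:main} shows that this limit cannot be exceeded by five pursuers in $\rr^3$.

Table~\ref{tab} collects some values of $\rho$. Its first row is the result of \cite{cg20}.

\begin{table}[htb]
\caption{Largest gain from cooperation}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$n$ & $m$ & $\rho(n,m)$\\ \hline
$2$ & $3$ & $2$\\ \hline
any $n\ge2$ & $n+1$ & $2$\\ \hline
any $n\ge3$ & $n+2$ & $2\sqrt2$\\ \hline
any $n\ge2$ & $2n-1$ & $2\sqrt{n-1}$\\ \hline
$2$ & $\infty$ & between $2.449$ and $2.780$\\ \hline
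$3$ & $\infty$ & between $\pi$ and $4$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}\label{sec:concl}

The factor $2$ for three pursuers in the plane has been shown to be the first case of the exact formula $2\sqrt{m-n}$, which holds for $n<m<2n$. For large teams the gain saturates at a value between $c_{n-1}$ and $c_n$, which is asymptotic to $\sqrt{2\pi n}$. The exact constant for $m\ge2n$ remains open. In the plane, Lemma~\ref{lem:A} reduces the case of arbitrarily many pursuers to a problem in convex geometry, whose answer we conjecture to be $\sqrt6$. The smallest planar team for which the factor $2$ fails has not been determined.

\appendix[Proof of Lemma~\ref{lem:lift}]

Take a game with $m$ pursuers in $\rr^n$, scaled so that $R=1$, and let $M$ be its decentralized game length. Write its cell as $Q=\{x\colon y_i'x\le1,\ i=1,\dots,m\}$, with $y_i=u_i/h_i$. Since $Q$ lies in the unit ball,
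\begin{equation}\label{eq:gauge}
\max_i y_i'x\ge\|x\|,\qquad x\in\rr^n .
\end{equation}
It is enough to prove that $\rho(n+1,m+1)\ge M/T$ for every $T>1$. Fix such a $T$, and let $0<\eps<\min\{1,\sqrt{T^2-1}\}$.

\emph{Initial condition.} Points of $\rr^{n+1}$ are written as $(x,\xi)$, with horizontal part $x\in\rr^n$ and height $\xi\in\rr$. Set
$$
P_i(0)=\Big(\frac{\eps^2}2y_i,\ \eps\Big),\quad i=1,\dots,m,\qquad P_{m+1}(0)=(0,\,-2\eps^2).
$$
The origin of $\rr^n$ is interior to the convex hull of the $y_i$, so Assumption~\ref{ass:hull} holds. For $x\in Q$ and $i\le m$,
$$
P_i(0)'(x,0)\le\eps^2/2\le\|P_i(0)\|^2/2 ,
$$
while $P_{m+1}(0)'(x,0)=0$. Hence the new cell contains $Q\times\{0\}$, and Theorem~\ref{th:zon} shows that the new game has $M_\cD\ge M$.

\emph{First step of the cooperative strategy.} Write $E=(x_E,\xi_E)$ and $e=(e_h,e_v)$. Define
$$
\omega=\eps/T,\qquad\beta=\sqrt{1-\omega^2},
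$$
and notice that $\beta T>1$. Pursuer $P_{m+1}$ plays the $\cD$-strategy. All the others use the same unit velocity
$$
w_i(t)=\Big(\beta e_h(t),\ -\sqrt{1-\beta^2\|e_h(t)\|^2}\Big),\qquad i=1,\dots,m .
$$
In what follows, assume that capture has not yet occurred. By \eqref{eq:zi}, one has $\xi_E(t)>-\eps^2$, and $P_{m+1}$ stays directly below the evader at a distance of at most $2\eps^2$. The first $m$ pursuers have a common height and descend at speed at least $\omega$. Therefore, their height $b(t)$ relative to the evader satisfies
$$
b(0)=\eps>\eps^2,\qquad b(t)\le\eps-\omega t+\eps^2 .
$$
The last bound equals $\eps^2$ at $t=T$. Hence there is a first time $\tau\le T$ at which $b(\tau)=\eps^2$. The first step ends at this time.

\emph{The cell at time $\tau$.} The horizontal displacement of each of the first $m$ pursuers is $\beta x_E(\tau)$. Thus, for $i\le m$,
$$
z_i(\tau)=\eps^2(q_i,1),\qquad q_i=\frac{y_i}2-s,\qquad s=\frac{1-\beta}{\eps^2}\,x_E(\tau).
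$$
Using $1-\beta=\omega^2/(1+\beta)$, $\|x_E(\tau)\|\le T$ and $\beta T>1$, one gets
$$
\|s\|\le\frac1{(1+\beta)T}\le\frac1{1+T}<\frac12 .
$$
Define $\theta=\frac12-\frac1{1+T}>0$ and $C=\frac12(1+\max_i\|y_i\|)$. By \eqref{eq:gauge},
$$
\max_i q_i'x\ge\theta\|x\|\quad\text{for all }x\in\rr^n,\qquad \max_i\|q_i\|\le C .
$$
Let $E(\tau)+\eps^2(x,\xi)$ be a point of the cell at time $\tau$. The constraint of $P_{m+1}$ implies $\xi\ge-1$. The other constraints read $q_i'x+\xi\le(\|q_i\|^2+1)/2$, and imply
$$
\theta\|x\|+\xi\le(C^2+1)/2 .
$$
These two inequalities bound $\|(x,\xi)\|$ by a constant $C_1$, which depends on $Q$ and $T$ but neither on $\eps$ nor on the evader control. So the cell at time $\tau$ is bounded, with radius at most $C_1\eps^2$ about $E(\tau)$. In particular, Assumption~\ref{ass:hull} holds at time $\tau$.

\emph{Second step.} At time $\tau$, all pursuers switch to the $\cD$-strategy for the current positions. By Lemma~\ref{lem:cn}, capture follows within a time $c_{n+1}C_1\eps^2$. The whole strategy is nonanticipative, hence $M_\cC\le T+c_{n+1}C_1\eps^2$ and
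$$
\rho(n+1,m+1)\ge\frac{M}{T+c_{n+1}C_1\eps^2}.
$$
Letting $\eps\to0$ gives $\rho(n+1,m+1)\ge M/T$, as required. \hfill$\blacksquare$

\end{document}
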